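# Markov Network Classifiers Can Be No Better Than Chance on Hidden Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov network (MN) classifiers predict by maximizing a sum of learned local scores. We ask whether the best such classifier must come close to the Bayes Hamming risk when the data are generated by a Markov network on the same graph. We show that it need not. There are stationary hidden Markov chains with six labels and three observable symbols on which the Bayes risk tends to 0, while the best risk of an MN classifier with shared scores tends to 1/2. With more labels, the limit approaches 1. Any fixed number of latent states leaves this unchanged. The failure cannot occur on chains with two labels. On trees it occurs with two labels, even if every object and edge has its own scores.

## 1 Introduction

Let $(\mathcal V,\mathcal E)$ be a graph. Each object $v\in\mathcal V$ has an observation $x_v\in\mathcal X$ and a hidden label $y_v\in\mathcal Y$, where both sets are finite. An *MN classifier with $K$ states* computes

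$$
\boldsymbol c(\boldsymbol x)\in\operatorname*{Argmax}_{\boldsymbol c\in\{1,\dots,K\}^{\mathcal V}}\Big[\sum_{v\in\mathcal V}f_v(x_v,c_v)+\sum_{\{v,v'\}\in\mathcal E}f_{vv'}(c_v,c_{v'})\Big] \tag{1}
$$

and outputs $h_v(\boldsymbol x)=d_v(c_v(\boldsymbol x))$. The scores are arbitrary real functions, and $d_v$ maps states to labels. The usual MN classifier is the case in which states and labels coincide.

On a chain $\mathcal V=\{1,\dots,n\}$, we call the classifier *homogeneous* if the scores and the maps $d_v$ do not depend on the position. We still allow the two end positions their own unary scores.

Ties in (1) are resolved lexicographically along a fixed order of the objects. On a chain, the order is left to right or right to left, the latter being the usual Viterbi backtracking. Some convention is needed, since with zero scores an unrestricted tie rule could be any classifier.

We measure the Hamming risk

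$$
R(\boldsymbol h)=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\Pr[h_v(\boldsymbol x)\ne y_v],
$$

and write $R^*$ for its minimum over all classifiers.

Franc, Prusa and Yermakov [6] introduce the MANA loss for learning MN classifiers and test it on a hidden Markov chain with 30 labels. Their homogeneous classifier reaches the risk 0.2050, against an estimated Bayes risk of 0.2013. The setting looks ideal, because the features of the classifier are the emission and transition counts of the generating model. However, the Bayes classifier sums over labelings, whereas (1) maximizes over them. This raises a question that precedes the choice of a surrogate loss: *can learned scores always make up for the replacement of the sum by the maximum?*

We answer it with three results:

1. On hidden Markov chains, the Bayes classifier can be almost always right while every homogeneous MN classifier is almost always wrong. A single family of chains defeats every fixed number of states (Theorem 1 and Corollary 1).
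2. On chains with two labels, a small Bayes risk implies a small risk of a suitable MN classifier with two states (Theorem 2).
3. On trees, the failure occurs with binary labels, attractive interactions and no sharing of scores (Theorem 3).

Section 2 reviews earlier work. Section 3 states and explains the results, and Section 4 lists what remains open. All proofs are in the supplementary material after the references.

## 2 State-of-the-art

### 2.1 Learning MN classifiers

**Consistent surrogates.** Adversarial losses for graphical models were developed in [5, 6, 12]. Their guarantees concern unrestricted score functions, or classes assumed to contain a minimizer of the unrestricted surrogate risk (see Theorem 5 in [6]). Unrestricted scores need no graph, since $f_v(\boldsymbol x,y)=\Pr[y_v=y\mid\boldsymbol x]$ already gives the Bayes classifier. These guarantees therefore do not bound the approximation error of (1).

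**Compensation by learning.** There are reasons to expect this error to be small. Pletscher et al. [13] found empirically that, for misspecified models, max-margin training with prediction by maximization can beat likelihood training with other predictors. Gribonval [7] proved that the optimal estimator in Gaussian denoising under the squared loss is a maximum a posteriori estimator for a different prior.

### 2.2 Decoding hidden Markov chains

**Viterbi and posterior decoding.** The Viterbi decoder is known to be suboptimal for the Hamming loss. Lember and Koloydenko [11] compare it with posterior decoding and interpolate between the two, and Kuljus and Lember [10] study its accuracy. In these comparisons, the Viterbi scores are the logarithms of the model probabilities. We are not aware of an earlier lower bound of the present strength that holds for all scores and allows latent states.

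**Max-plus automata.** A homogeneous MN classifier multiplies matrices over the max-plus semiring. Finitely generated semigroups of such matrices have polynomial growth [3], and Izhakian and Merlet [8] proved that they satisfy nontrivial identities. Hence a max-plus automaton confuses some pair of words. Our Lemma 1 is the counting argument behind polynomial growth, extended to account for ties.

A confused pair may be extremely rare, so it does not by itself imply a large risk. Our main step is to turn one such pair into a failure at the level of chance. We use the detection of a sparse mixture, a problem studied for example in [4], tuned to the point at which its $\chi^2$-divergence becomes infinite.

## 3 Contributions

### 3.1 Hidden Markov chains that defeat all MN classifiers

Fix an integer $k\ge2$ and a small $\delta>0$. Put

$$
L=\log(1/\delta),\qquad \lambda=\delta^2\sqrt L .
$$

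The observable symbols are the letters $+1,-1$ and a separator $\#$. The sequence consists of blocks, each formed by a separator and a nonempty word. Each block has a *regime* $s\in\{0,\dots,k-1\}$. It starts with the label $(s,\#)$, which emits $\#$, and continues in one of two ways.

- With probability $1-s\delta$ it continues with a *background word*. The label is $(s,0)$, and it emits a uniform letter. After each letter, the word goes on with probability $7/10$.
- With probability $s\delta$ it continues with a *burst*. The label is $(s,z)$, where $z\in\{+1,-1\}$ is initially uniform. This label emits $z$ with probability $7/8$ and $-z$ otherwise. After each letter, the word goes on with probability $4/5$, and if it does, $z$ flips with probability $1/4$.

Between blocks, the regime is redrawn uniformly with probability $\lambda$ and kept otherwise. Regime 0 has no bursts, so this defines an irreducible hidden Markov chain with $4k-2$ labels. We observe $n$ consecutive positions of its stationary version.

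**Theorem 1.** *There are an absolute constant $C$ and constants $C_k$ such that the following holds for all sufficiently small $\delta$.*

1. *The Bayes risk satisfies $\limsup_{n\to\infty}R^*\le C_kL^{-1/4}$.*
2. *For all $n\ge1$ and $K\ge2$, every homogeneous MN classifier with $K$ states satisfies*
$$
R(\boldsymbol h)\ \ge\ 1-\frac1k-C_k\,e^{CK^4\log K}L^{-1/4}.
$$

The scores may depend on $\delta$ and $n$. The value $1-1/k$ is the level of chance: it is the limiting risk of the classifier that always guesses regime 0.

**Corollary 1.** *For every $\varepsilon>0$ there is a finite label set with the following property. For every $K$, there are a length $n$ and a stationary hidden Markov chain with these labels and three observable symbols on which $R^*\le\varepsilon$, while every homogeneous MN classifier with $K$ states has risk at least $1-\varepsilon$. All transition and emission probabilities can be taken positive. With six labels, the same holds with $1/2-\varepsilon$ in place of $1-\varepsilon$.*

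Thus, with the features of the chain experiment in [6], no surrogate loss and no amount of data can guarantee a risk near the Bayes risk on all hidden Markov chains. Correct specification of the generating model cannot replace the richness assumption in Theorem 5 of [6].

**Outline of the proof.** Let $P$ and $Q$ be the distributions of a background word and of a burst. A word in regime $s$ has the distribution $P_s=(1-s\delta)P+s\delta Q$. Bursts are rare, so the task is essentially to identify $s$. The proof rests on three lemmas.

**Lemma 1.** *For every $K\ge 2$ there is $\ell=O(K^4\log K)$ such that every homogeneous MN classifier with $K$ states confuses two distinct words $u,v\in\{\pm1\}^\ell$. That is, exchanging $u$ and $v$ on an interval inside $\{2,\dots,n-1\}$ never changes the output outside that interval.*

**Lemma 2.** *For every $t\ge1$,*
$$
\sum_{|w|=t}\frac{Q(w)^2}{P(w)}\ge\frac9{80}.
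$$

Given distinct $u,v\in\{\pm1\}^\ell$, we *blur* a word as follows. Cut it from the left into pieces of length $\ell+2$ and a shorter remainder. In every piece whose last $\ell$ letters form $u$ or $v$, replace these letters by $u$ or $v$ according to an independent fair coin. Let $\tilde Q$ be the distribution of a blurred burst.

**Lemma 3.** *For any distinct $u,v\in\{\pm1\}^\ell$,*
$$
\sum_{w}\frac{\tilde Q(w)^2}{P(w)}\le e^{O(\ell)} ,
$$
*where the sum is over words of all lengths and the implied constant is absolute.*

By Lemma 2, all burst lengths up to order $L$ contribute to the evidence about the regime. Each word therefore gives the Bayes classifier information of order at least $\delta^2L$. By Lemmas 1 and 3, it gives an MN classifier only $O_K(\delta^2)$. A regime lasts about $1/(\delta^2\sqrt L)$ words, which is enough for the former and too few for the latter.

*Remark 1.* Theorem 1 also covers unary scores that see a window of observations of fixed width. The state can guess the window, and large penalties can enforce the guess. This only increases $K$.

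### 3.2 Chains with two labels

The next result shows that no such example exists with two labels.

**Theorem 2.** *For every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Consider any stationary hidden Markov chain with two labels and a finite observation alphabet. If $\limsup_{n}R^*\le\varepsilon'$, then some homogeneous MN classifier with two states has $\limsup_nR(\boldsymbol h)\le\varepsilon$.*

The proof uses the freedom to choose the scores. Its pairwise penalty is set by the desired accuracy, rather than by the logarithms of the transition probabilities.

### 3.3 Trees without shared scores

Lemma 1 relies on the sharing of scores. On trees, the failure persists without it.

**Theorem 3.** *For every $K$ and $\varepsilon>0$ there is a tree carrying an attractive Markov distribution of binary labels, with observations independent given the labels and each $x_v$ depending only on $y_v$, such that $R^*\le\varepsilon$ and every MN classifier with $K$ states on this tree has risk at least $1/2-\varepsilon$.*

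The tree has depth two. The optimal evidence from a branch is a product of functions of its two observations, up to an additive constant. The message of an MN classifier is additive in those observations on each of boundedly many sets. We show that such messages capture a vanishing part of the evidence.

## 4 Conclusions

We have shown that the approximation error of MN classifiers can be as large as the Hamming loss permits, even when the data come from a hidden Markov chain on the same graph. The error is caused by the prediction rule (1), so a better learning algorithm cannot remove it.

The results are worst-case and asymptotic. The convergence in Theorem 1 is very slow, and we do not determine the approximation error for the particular chain in [6]. We also leave open whether the failure occurs on chains with three to five labels, and whether Theorem 1 extends to scores that vary arbitrarily along the chain.

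## Supplementary material

The *affinity* of two distributions $\mu,\nu$ is $\sum\sqrt{\mu\nu}$. It is multiplicative over independent samples, and it satisfies

$$
\tfrac12\Big(\sum\sqrt{\mu\nu}\Big)^2\le\sum\min(\mu,\nu)\le\sum\sqrt{\mu\nu}. \tag{2}
$$

We write $\preceq$ for the positive semidefinite order.

### A Proof of Theorem 1

**Proof of Lemma 1.** Let $f$ and $g$ be the shared unary and pairwise scores, and put $W_x(c,c')=g(c,c')+f(x,c')$. For $w\in\{\pm1\}^\ell$, define

$$
M_w(c,c')=\max\Big\{\sum_{t=1}^{\ell}W_{w_t}(c_{t-1},c_t)\ :\ c_0=c,\ c_\ell=c'\Big\}.
$$

Suppose that ties are resolved from the left. Let $p_w(c,c')$ be the lexicographically first string $(c_1,\dots,c_\ell)$ attaining this maximum. For each $c$, order the states $c'$ by the lexicographic order of the strings $p_w(c,c')$. The *signature* of $w$ consists of $M_w$ and these $K$ orders.

Each entry of $M_w$ is a sum of $\ell$ numbers from a list of $2K^2$ numbers. It therefore takes at most $(\ell+1)^{2K^2}$ values, and there are at most $(K!)^K(\ell+1)^{2K^4}$ signatures. This is less than $2^\ell$ for some $\ell=O(K^4\log K)$. Choose distinct $u,v$ with the same signature.

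Now let $w$ occupy the positions $j+1,\dots,j+\ell$ inside $\{2,\dots,n-1\}$, and fix all other observations. Let $\mathcal O$ be the set of restrictions of the maximizers of (1) to the positions $\{1,\dots,j\}\cup\{j+\ell,\dots,n\}$. This set depends on $w$ only through $M_w$.

The restriction of the lexicographically first maximizer is found in three steps. First, take the smallest prefix $(c_1,\dots,c_j)$ in $\mathcal O$. Next, among the states $c_{j+\ell}$ compatible with this prefix, take the first in the order attached to $c_j$. Finally, take the smallest compatible suffix. All three steps depend on $w$ only through its signature.

For ties resolved from the right, order the entry states for each exit state and argue symmetrically. ∎

**The word distributions.** For a word of length $t$,

$$
P(w)=\tfrac3{10}\big(\tfrac7{10}\big)^{t-1}2^{-t},\qquad
Q(w)=\tfrac15\big(\tfrac45\big)^{t-1}2^{-t}\Lambda(w),
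$$

where $2^{-t}\Lambda(w)$ is the probability that a burst of length $t$ emits $w$.

Use the orthonormal basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$ for functions of $z$. In this basis, the transition matrix of $z$ is $\operatorname{diag}(1,1/2)$. Twice the emission matrix of the letter $x$ has diagonal entries $1$ and off-diagonal entries $3x/4$. Hence

$$
\Lambda(w)=e_1^TN_we_1,\qquad N_w=N_{w_1}\cdots N_{w_t},\qquad N_x=A+xB,
$$

$$
A=\begin{pmatrix}1&0\\0&1/2\end{pmatrix},\qquad B=\begin{pmatrix}0&3/8\\3/4&0\end{pmatrix}.
$$

Define the linear map

$$
\Phi(Z)=\tfrac12\sum_{x=\pm1}N_xZN_x^T=AZA^T+BZB^T ,
$$

which preserves $\preceq$. Direct calculation gives

$$
\Phi(X)=rX\qquad\text{for}\qquad X=\operatorname{diag}(3,2),\quad r=35/32 .
$$

The continuation probabilities were chosen so that $(4/5)^2/(7/10)=1/r$. Writing $\mathbb E_t$ for the average over $\{\pm1\}^t$, we obtain

$$
\sum_{|w|=t}\frac{Q(w)^2}{P(w)}=\frac2{15}\,r^{1-t}\,\mathbb E_t\Lambda^2,\qquad
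\mathbb E_t\Lambda^2=e_1^T\Phi^t(e_1e_1^T)e_1 . \tag{3}
$$

**Proof of Lemma 2.** We have $\Phi(e_1e_1^T)=\operatorname{diag}(1,9/16)\succeq\frac9{32}X$. Thus $\mathbb E_t\Lambda^2\ge\frac{27}{32}r^{t-1}$, and (3) gives the bound $\frac2{15}\cdot\frac{27}{32}=\frac9{80}$. ∎

**Proof of Lemma 3.** We first show that $\Delta=N_u-N_v$ is nonzero. If $z_1>0$ and $|z_2|\le z_1$, then

$$
N_xz=\big(z_1+\tfrac38xz_2,\ \tfrac34xz_1+\tfrac12z_2\big)
$$

satisfies the same two conditions, and its second coordinate has the sign $x$. So $N_we_1$ determines the first letter of $w$. The matrices $N_x$ are invertible, and by induction $N_w$ determines a word $w$ of given length. Hence $\Delta\ne0$. Its entries are multiples of $8^{-\ell}$, so

$$
\operatorname{tr}(\Delta X\Delta^T)\ge64^{-\ell}. \tag{4}
$$

Next, $\Phi^2(zz^T)$ is the sum of $yy^T$ over the four vectors $y=A^2z,\ ABz,\ BAz,\ B^2z$. Among them are

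$$
A^2z=(z_1,z_2/4),\qquad ABz=\tfrac38(z_2,z_1),\qquad B^2z=\tfrac9{32}z ,
$$

which span $\mathbb R^2$ whenever $z\ne0$. By compactness and linearity, there is an absolute constant $c>0$ with

$$
\Phi^2(Z)\succeq c\operatorname{tr}(Z)\,X\qquad\text{for all }Z\succeq0. \tag{5}
$$

The formula for $\tilde Q$ is that for $Q$ with $\Lambda$ replaced by a function $\tilde\Lambda$. This function is obtained by replacing $N_u$ and $N_v$ by $\bar N=(N_u+N_v)/2$ at the end of each piece. Since

$$
N_uZN_u^T+N_vZN_v^T-2\bar NZ\bar N^T=\tfrac12\Delta Z\Delta^T,
$$

averaging over one piece corresponds to the map

$$
\Psi(Z)=\Phi^2\big(\Phi^\ell(Z)-2^{-\ell-1}\Delta Z\Delta^T\big).
$$

This map is an average of maps of the form $Z\mapsto NZN^T$, so it preserves $\preceq$. By (4) and (5),

$$
\Psi(X)\preceq(1-\gamma)\,r^{\ell+2}X
$$

for some $\gamma\in(0,1)$ with $1/\gamma\le e^{O(\ell)}$.

Write $t=q(\ell+2)+j$ with $0\le j<\ell+2$. Using $e_1e_1^T\preceq X/3$, we get

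$$
\mathbb E_t\tilde\Lambda^2=e_1^T\Psi^q\big(\Phi^j(e_1e_1^T)\big)e_1\le r^t(1-\gamma)^q .
$$

The first identity in (3) also holds for $\tilde Q$ and $\tilde\Lambda$. Summing it over $t$ gives $\sum_w\tilde Q^2/P\le(\ell+2)/\gamma$. ∎

**The stationary process.** Extend the chain to all integer positions, fix a position $i$, and number the blocks so that block 0 covers $i$. As usual for a stationary renewal process, block 0 is biased by its length. Its regime $s$, its word $w$, and the offset $o\in\{0,\dots,|w|\}$ of $i$ have the joint probability

$$
P_s(w)/(k\mu), \tag{6}
$$

where $\mu$ is the mean block length. Given block 0, the other blocks are generated outwards in both directions. At each boundary there is an independent redraw with probability $\lambda$, and the words are independent given the regimes.

Both $P$ and $Q$ have finite mean length. Hence $\mu=13/3+O_k(\delta)$, and block 0 contains a burst with probability $O_k(\delta)$.

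**Proof of part 1.** Since $\Lambda(w)\le(7/4)^{|w|}$, we have $Q(w)/P(w)\le2^{|w|}$. Let $T=\lfloor\log_2(1/\delta)\rfloor$. For $|w|\le T$ it follows that $P_s(w)\le kP(w)$. For $s\ne s'$, Lemma 2 then gives

$$
\sum_w\Big(\sqrt{P_s(w)}-\sqrt{P_{s'}(w)}\Big)^2
\ge\frac{\delta^2}{4k}\sum_{|w|\le T}\frac{(Q(w)-P(w))^2}{P(w)}
\ge\frac{\delta^2}{4k}\Big(\frac{9T}{80}-2\Big).
$$

For small $\delta$, the affinity of $P_s$ and $P_{s'}$ is therefore at most $\exp(-c_k\delta^2L)$, with $c_k>0$.

Put $m=\lceil\delta^{-2}L^{-3/4}\rceil$. Let $\hat s$ maximize the likelihood of the words in blocks $1,\dots,m$ under $P_s^{\otimes m}$. Predict $(\hat s,\#)$ if $x_i=\#$, and $(\hat s,0)$ otherwise. If these blocks are observed, an error requires a burst in block 0, a redraw before block $m$, or an error of the likelihood test. The total probability is at most

$$
O_k(\delta)+m\lambda+k\exp(-c_km\delta^2L)=O_k(L^{-1/4}).
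$$

For fixed $\delta$, the probability that these blocks and the next separator do not fit into the observed interval tends to 0 as $n-i\to\infty$. Averaging over $i$ proves the claim. ∎

**Proof of part 2.** Take $u,v$ from Lemma 1, and let $I=e^{O(\ell)}$ be the bound of Lemma 3. Form $\tilde{\boldsymbol x}$ by blurring every burst.

With probability $1-O_k(\delta)$, none of the blocks covering the positions $1$, $i$ and $n$ contains a burst. In that event, each altered interval either lies outside $\{1,\dots,n\}$, or lies inside $\{2,\dots,n-1\}$ and avoids $i$. Applying Lemma 1 to one interval at a time gives $h_i(\tilde{\boldsymbol x})=h_i(\boldsymbol x)$. It remains to bound the probability of guessing the regime $s_0$ of block 0 from $\tilde{\boldsymbol x}$.

The blurred process has the structure described above, with $P_s$ replaced by $\tilde P_s=(1-s\delta)P+s\delta\tilde Q$. By Lemma 3,

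$$
\mathrm{KL}(\tilde P_s\,\|\,P)\le\sum_w\frac{(\tilde P_s(w)-P(w))^2}{P(w)}\le k^2\delta^2I .
$$

We modify its distribution twice.

First, replace the blurred version of (6) by $P(w)/(k\cdot13/3)$. Blurring preserves lengths, so this costs $O_k(\delta)$ in total variation.

Second, condition on the redraw times. Let $J$ be the number of blocks other than block 0 that are not separated from it by a redraw, so that $\mathbb EJ\le2/\lambda$. Draw their words from $P$ instead of $\tilde P_{s_0}$. By the inequalities of Pinsker and Jensen, this costs at most

$$
\mathbb E\sqrt{Jk^2\delta^2I/2}\le k\delta\sqrt{I/\lambda}=k\sqrt I\,L^{-1/4}.
$$

All remaining blocks are separated from block 0 by a redraw. After the two modifications, $s_0$ is therefore uniform and independent of the observations. Consequently,

$$
\Pr[h_i(\boldsymbol x)=y_i]\le\frac1k+O_k(\delta)+k\sqrt I\,L^{-1/4}
$$

for every $i$, which proves the claim. ∎

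**Proof of Corollary 1.** Choose $k$ large, or $k=2$ for the last statement. Then choose $\delta$ small and $n$ large, so that the required inequalities hold with a positive margin. Perturb the transition and emission probabilities to make them positive. The original transition matrix is irreducible, so the stationary distribution varies continuously, and so does the joint distribution on $n$ positions. The risk of every classifier changes by at most the total variation distance, which can be made smaller than the margin. ∎

### B Proof of Theorem 2

It suffices to show that any sequence of chains with $\limsup_nR^*\to0$ contains chains on which two-state classifiers have arbitrarily small limiting risk.

Let $a$ and $b$ be the probabilities of the transitions $0\to1$ and $1\to0$. Let $\pi$ be the stationary distribution, with smaller entry $\pi_{\min}$. Let $\rho$ be the affinity of the emission distributions $p_0,p_1$. Pass to a subsequence on which these quantities converge.

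If $\pi_{\min}\to0$, a constant classifier suffices. If $\rho\to0$, predict at each position the label with the larger emission probability. By (2), the risk is at most $\rho$. We may thus assume that $\pi_{\min}$ and $\rho$ are bounded away from 0. Put $\eta=1-\rho$. Eventually $\eta>0$, since identical emissions would give $R^*=\pi_{\min}$.

**A two-point bound.** Consider two label strings on an interval that agree at its ends and differ at exactly $d$ positions, including $i$. By the Markov property, the observations at all other positions have the same distribution under both strings. By (2), the two strings together contribute at least

$$
\tfrac12\,\rho^{2d}\cdot(\text{the smaller of their probabilities}) \tag{7}
$$

to the error probability of any classifier at $i$.

Apply (7) to the pairs $000,010$ and $111,101$. It follows that $ab\to0$ or $a,b\to1$. Since $\pi_0a=\pi_1b$, the first case gives $a,b\to0$. In the first case, call a change of label a *defect*. In the second, call a repetition of a label a defect. Let $\kappa$ be the larger of the two conditional probabilities of a defect, so that $\kappa\to0$.

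**Defects are rare compared with the signal.** We claim that $\kappa/\eta\to0$. Otherwise, $\eta=O(\kappa)$ along a subsequence. Let $D$ be the least even integer with $D\ge1/\kappa$.

Consider the strings on $[i-D,i+D]$ with exactly one defect, of a fixed kind that has conditional probability $\kappa$. Each has probability at least $\pi_{\min}\kappa(1-\kappa)^{2D}$. For $i-D\le t<i$, pair the string whose defect is on the edge $(t,t+1)$ with the string whose defect is on $(t+D,t+D+1)$. As $D$ is even, they differ exactly on $[t+1,t+D]$, which contains $i$.

The $D$ pairs are disjoint. By (7), the error at each position far from the ends is at least

$$
\tfrac12D\pi_{\min}\kappa(1-\kappa)^{2D}(1-\eta)^{2D}.
$$

This is bounded away from 0, a contradiction.

**The classifier.** Fix $J>0$. Give each defect the score $-J$ and every other edge the score 0. Put $f(x,y)=\log p_y(x)$, with $\log0$ replaced by a sufficiently negative real number. Given the true labels, the variables

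$$
\xi_t=f(x_t,1-y_t)-f(x_t,y_t)
$$

are independent and satisfy $\mathbb Ee^{\xi_t/2}\le1-\eta/2$.

Now set $D=\lceil2J/\eta\rceil$, and let $i$ be more than $D+1$ positions from both ends. With probability at least $1-(2D+2)\kappa$, the true labels have no defect on $[i-D-1,i+D+1]$. Condition on such labels.

Suppose that the prediction is wrong at $i$, and let $[l,m]$ be the maximal interval of errors containing $i$. Correcting this interval cannot increase the score, and it does not change which interior edges are defects. Hence

$$
\Big(e_l+\sum_{t=l}^{i-1}\xi_t\Big)+\Big(e_m+\sum_{t=i}^{m}\xi_t\Big)\ge0 ,
$$

where $e_l,e_m\le J$ are the contributions of the two boundary edges. Such a contribution equals $-J$ when the edge exists and is not a true defect.

One of the two brackets is nonnegative. On that side of $i$, the partial sums $S_j$ of the $\xi_t$ either reach $J$, or are at least $-J$ for some $j\ge D$. The process $e^{S_j/2}$ is a nonnegative supermartingale. By the maximal inequality, these two events have probabilities at most $e^{-J/2}$ and $e^{J/2}(1-\eta/2)^D\le e^{-J/2}$. Therefore

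$$
\limsup_nR(\boldsymbol h)\le(2D+2)\kappa+4e^{-J/2}.
$$

For fixed $J$, the first term tends to 0 along the sequence. Since $J$ is arbitrary, the theorem follows. ∎

### C Proof of Theorem 3

We may assume $K\ge2$.

**The model.** The root has a uniform label $s\in\{0,1\}$. Attached to it are $M$ leaves that copy $s$. The root and these leaves emit a constant symbol.

Also attached to the root are $N$ *legs*, each a path of two objects sharing a label $z_j$. Given $s$, the labels $z_j$ are independent with $\Pr[z_j=1]=s\delta$. Each object of a leg emits a symbol $a\in\{1,\dots,T\}$, with probability proportional to $4^{-a}$ if $z_j=0$ and to $2^{-a}$ if $z_j=1$. All interactions are attractive. We take

$$
\delta=T^{-9/10}N^{-1/2}.
$$

In this section, $P$ and $Q$ denote the distributions of the pair of observations on a leg given $z_j=0$ and $z_j=1$. They satisfy

$$
9\le4^{a+b}P(a,b)\le16,\qquad1\le2^{a+b}Q(a,b)\le4 . \tag{8}
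$$

Given $s$, the pairs are independent with distribution $P_s=(1-s\delta)P+s\delta Q$.

**The Bayes risk.** By (8), $\chi^2=\sum Q^2/P-1\ge T^2/16-1$. The affinity of $P_0$ and $P_1$ is $1-\delta^2\chi^2/8+O_T(\delta^3)$. As $N\to\infty$, its $N$-th power tends to $\exp(-T^{-9/5}\chi^2/8)$, which tends to 0 as $T\to\infty$. By (2), $s$ can be recovered with error at most $\varepsilon/2$ when $T$ and then $N$ are large. For large $M$, this gives $R^*\le\varepsilon$.

**Lemma 4.** *Suppose that $\{1,\dots,T\}^2$ is partitioned into $C$ sets, on each of which $F(a,b)$ is the sum of a function of $a$ and a function of $b$. Then*
$$
|\mathbb E_QF-\mathbb E_PF|\le O_C(T^{4/5})\sqrt{\operatorname{Var}_PF}.
$$

*Proof.* Subtract a constant so that $\mathbb E_PF=0$, and put $G(a,b)=2^{-a-b}|F(a,b)|$. By (8), $|\mathbb E_QF|\le4\sum G$ and $\operatorname{Var}_PF\ge9\sum G^2$. We may normalize $\sum G^2=1$.

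Let $d=\lceil\log_2(3T^2)\rceil$. Suppose that the four cells $\{a',a\}\times\{b',b\}$ lie in one set of the partition, with $a'\le a-d$ and $b'\le b-d$. Then

$$
F(a,b)=F(a',b)+F(a,b')-F(a',b'),
$$

and so $G(a,b)\le3\cdot2^{-d}\le T^{-2}$.

Call a cell *heavy* if $G>T^{-2}$ there. Group the heavy cells by their set in the partition and by the residues of both coordinates modulo $d$. None of these $Cd^2$ groups contains the four corners of a rectangle. By the theorem of Kővári, Sós and Turán [9], a subset of a $T\times T$ grid with this property has $O(T^{3/2})$ cells. The Cauchy–Schwarz inequality now gives

$$
\sum G\le1+O\big(\sqrt C\,d\,T^{3/4}\big)=O_C(T^{4/5}).\qquad∎
$$

We use two classical results.

- *Gaussian coupling* ([15], in the form of inequality (1.1) in [1]). Let $S$ be a sum of independent centered vectors in $\mathbb R^D$ of norm at most $\beta$. For every $t>0$, it can be coupled with a centered Gaussian vector $G$ of the same covariance so that $\Pr[\|S-G\|>t]\le C_1D^2\exp(-C_2t/(D^2\beta))$. The constants $C_1,C_2>0$ are absolute.
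- *The Kolmogorov–Rogozin inequality* [2]. Suppose that each of $H$ independent real variables takes two values at distance at least 1, each with probability at least $p$. For $t\ge1$, their sum lies in any given interval of length $2t$ with probability $O(t/\sqrt{pH})$.

The division into a head and a tail below follows the analysis of linear threshold functions in [14].

**Reduction to a vector of signs.** Fix an MN classifier with $K$ states. There are finitely many inputs, so a small perturbation of the unary scores implements the lexicographic rule. We may therefore assume that the maximizer in (1) is always unique. The predictions at the $M$ copying leaves are then functions of the state of the root.

This state maximizes $F_0(c)+\sum_{j=1}^NF_j(c)$. Here $F_0$ is deterministic, and $F_j(c)$ is the best score of leg $j$ given the root state $c$. Let $\xi_j\in\mathbb R^D$, where $D=\binom K2$, list the differences $F_j(c)-F_j(c')$. The root state is determined by the signs of the coordinates of

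$$
S=\xi_0+\sum_{j=1}^N\xi_j .
$$

It suffices to show that the distributions of this sign vector under $s=0$ and $s=1$ are within $\varepsilon$ in total variation. Each copying leaf is then wrong with probability at least $(1-\varepsilon)/2$, and a large $M$ finishes the proof.

Partition the observation pairs of leg $j$ by choosing a maximizing pair of leg states for each root state. There are at most $K^{2K}$ parts. On each part, every linear combination of the coordinates of $\xi_j$ is additive, so Lemma 4 applies to it.

**Replacing the tail by a Gaussian.** Fix $t\ge1$ and an integer $H$. The *range* of a function is its maximum minus its minimum. For each coordinate $e$, mark the $H$ legs on which $\xi_{j,e}$ has the largest range, and let $\sigma_e$ be the smallest of these $H$ ranges. The at most $DH$ marked legs form the *head*, and the others form the *tail*. If $\sigma_e>0$, rescale coordinate $e$ so that $\sigma_e=1$. This changes no sign.

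Each centered summand of the tail now has norm at most $\sqrt D$. Given $s$, couple the tail sum, independently of the head, with a Gaussian vector $G_s$ having the same mean $m_s$ and covariance $\Sigma_s$. They are within distance $t$ except with probability at most $\alpha_K(t)$, where $\alpha_K(t)\to0$ as $t\to\infty$.

If $\sigma_e=0$, coordinate $e$ of the tail is constant, and the replacement does not change it. If $\sigma_e=1$ and the coupling succeeds, its sign can change only when $|S_e|\le t$. Condition on all legs except the $H$ marked for $e$. For $\delta\le1/2$ we have $P_s\ge P/2$, so the Kolmogorov–Rogozin inequality bounds this probability by $O_T(t/\sqrt H)$. Thus the replacement changes the sign vector with probability at most

$$
\alpha_K(t)+O_{K,T}(t/\sqrt H). \tag{9}
$$

**Comparing the two values of $s$.** The two distributions of the head are within $DH\delta$ in total variation. For the tail, Lemma 4 and the Cauchy–Schwarz inequality give, for every $\theta\in\mathbb R^D$,

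$$
|\theta^T(m_1-m_0)|
\le O_K(T^{4/5})\,\delta\sum_{j\in\text{tail}}\sqrt{\operatorname{Var}_P(\theta^T\xi_j)}
\le O_K(T^{-1/10})\sqrt{\theta^T\Sigma_0\theta}.
$$

Moreover, $1-\delta\le P_1/P\le1+O_T(\delta)$. Since a variance is the minimal mean squared deviation from a constant, this implies

$$
(1-\delta)\Sigma_0\preceq\Sigma_1\preceq(1+O_T(\delta))\Sigma_0 .
$$

So $G_0$ and $G_1$ are supported on the same affine subspace, of dimension at most $D$. Choose coordinates on it in which $G_0$ is standard. Then $G_1$ has a mean of norm $O_K(T^{-1/10})$ and a covariance within $O_T(\delta)$ of the identity. Their total variation distance is therefore $O_K(T^{-1/10})+o(1)$ as $N\to\infty$, uniformly in the scores.

Together with (9), this shows that the two distributions of the sign vector are within

$$
O_K(T^{-1/10})+2\alpha_K(t)+O_{K,T}(t/\sqrt H)+DH\delta+o(1).
$$

Choosing $T$, $t$, $H$ and $N$ large, in this order, makes the bound smaller than $\varepsilon$ for all MN classifiers with $K$ states. ∎
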